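# Dynamic-Threshold Algorithms on Random Data: Reset Counts and Active-Set Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reset in Condat's algorithm and in its weighted extension DTA is known to help on specially constructed inputs. We determine what it does on random inputs with Gaussian or Weibull-type tails. For standard Gaussian data, unit weights and a fixed radius $D$, the no-reset variant NDTA stores $n^{1/2+o(1)}$ indices, whereas DTA stores $\exp((D+o(1))\sqrt{2\log n})$. Almost surely, DTA resets $\sqrt{2\log n}/D-\frac12\log\log n+O(1)$ times. On a logarithmic scale, the size of the set passed to the removal step follows a sawtooth determined by a single random shift. For tails of the form $\exp(-y^\alpha)$, the reset count has bounded fluctuations when $\alpha>3/2$ and Gaussian fluctuations when $1<\alpha\le3/2$. We also find the critical radii at which the resets disappear one by one, and we explain the average of about $1.2$ resets reported by Liu, Xie and Yang for exponential data.

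## 1 Introduction

We study the continuous quadratic knapsack problem
$$
\min_{x\in\mathbb R^n}\ \sum_{i=1}^n w_ix_i^2\quad\text{s.t.}\quad \sum_{i=1}^n w_ix_i=c,\quad x\le b, \tag{P}
$$
where the weights $w_i$ and the *radius* $D=\sum_iw_ib_i-c$ are positive. Its solution is $x_i=\min\{b_i,\tau^*\}$ for a scalar $\tau^*$. Liu, Xie and Yang [1] compute $\tau^*$ by a dynamic-threshold algorithm (DTA) and by a no-reset variant (NDTA). We compare the two on random data.

### 1.1 Random Instances

Two regimes are of particular interest.

**Projection onto a simplex.** For unit weights, $b-x$ is the projection of $b$ onto $\{z\ge0:\sum_iz_i=D\}$. Here $D$ is typically fixed, and Gaussian vectors are a standard benchmark [2].

**Weighted allocation.** In the allocation experiments of [1], $D$ is a fraction of $\sum_iw_ib_i$ and hence has order $n$. One test family has exponentially distributed weights and bounds.

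### 1.2 Related Work

Condat [2] introduced the reset for simplex projection. His forward scan is also used to initialize Newton methods [3]. Dai and Chen [4] bounded its expected output by $O(n^{2/3})$ for uniform data and obtained linear average running time. Liu, Xie and Yang [1] constructed inputs on which DTA is linear and NDTA is quadratic, and they gave a sufficient condition for resets to be impossible. On random allocation instances they observed only a few resets, with no visible dependence on $n$.

With unit weights and $D=0$, the scan of NDTA becomes the better-than-average selection rule of Preater [5]; see also [6]. Krieger, Pollak and Samuel-Cahn [7, Corollary 5.1] proved that, for stretched exponential tails, this rule needs $k^{2+o(1)}$ observations to select $k$ items. Our Theorem 1 adapts their result and serves only as a baseline. Janson [8] found a dichotomy between almost sure convergence and asymptotic normality for rank-based selection, similar in spirit to our Theorem 4. None of these selection rules has a reset.

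Resets are also related to records. Every index admitted by DTA has a value exceeding the previous maximum minus a constant, so it is a $\delta$-record in the sense of [9]. This gives upper bounds on storage, but it does not determine the resets or the active set. Wergen et al. [10] observed that records rounded to a fixed lattice become regular for thin tails. DTA has no prescribed lattice, and the regular spacing proved below is produced by the algorithm itself.

This leaves two questions:

- How often does DTA reset on random data, and how does the answer depend on the radius?
- Can the reset give an asymptotic saving on ordinary random inputs?

### 1.3 Our Contributions

(i) For fixed $D$, bounded random weights and Weibull-type tails, we determine the growth of the reset count and of the storage of DTA. The reset reduces the storage and the removal work from $n^{1/2+o(1)}$ to $n^{o(1)}$. The size of the final active set oscillates indefinitely (Theorem 3).

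(ii) For unit weights, we find the second-order term and the fluctuations of the reset count, which change character at tail exponent $3/2$ (Theorem 4). For Gaussian data, one random variable determines the exact reset count for all large $n$ outside narrow transition windows (Corollary 1).

(iii) For Condat's reset test, we find the sharp radius above which no reset occurs, and the radii at which exactly $j$ resets occur (Theorem 5). For the exponential instances of [1] and the test described in the text of that paper, the mean reset count tends to $1.204\ldots$ (Theorem 6).

### 1.4 Organization of the Paper

Section 2 describes the algorithms and the random model. Section 3 treats the removal step and NDTA. Section 4 analyzes the reset. Section 5 compares the theory with the experiments of [1], and Section 6 concludes.

## 2 Basic Properties of the Forward Scan

Both algorithms maintain an active set $\mathcal S$, its weight $W$, and the threshold $\tau=\bar b-D/W$, where $\bar b$ is the weighted mean of the $b_i$ over $\mathcal S$. Put $\rho_i=b_i-D/w_i$.

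> **Algorithm DTA.**
>
> 1. Set $\mathcal S=\{1\}$ and $\mathcal J=\emptyset$.
> 2. For $i=2,\dots,n$, *admit* $i$ if $b_i>\tau$. If an admitted index passes test (1) below, *reset*: move $\mathcal S$ into $\mathcal J$ and set $\mathcal S=\{i\}$. Otherwise add it to $\mathcal S$.
> 3. Scan $\mathcal J$ once, adding $j$ to $\mathcal S$ whenever $b_j>\tau$.
> 4. Scan $\mathcal S$ repeatedly, deleting $i$ whenever $b_i\le\tau$, until a pass deletes nothing.
>
> The values $W$ and $\tau$ are updated after every change of $\mathcal S$.

NDTA never resets. In terms of the values of $\tau$ and $W$ before $i$ is read, the reset test of DTA is
$$
b_i-\tau\ \ge\ \frac D{w_i}+\theta\,\frac DW,\qquad \theta\in\{0,1\}. \tag{1}
$$
The case $\theta=1$ compares $\rho_i$ with the updated threshold. It is the test of [2] and of the pseudocode in [1]. The case $\theta=0$ compares $\rho_i$ with the old threshold, as in [1, Section 4.1]. Our results cover both unless one is specified.

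The threshold never decreases. After DTA has read index $i$, either test guarantees
$$
\tau\ge\max_{j\le i}\rho_j. \tag{2}
$$

We study four quantities:

- $r_n$, the number of resets;
- $A_n$, the number of stored indices, that is, $|\mathcal S|+|\mathcal J|$ after Step 2;
- $m_n$, the size of $\mathcal S$ at the start of Step 4;
- $I_n$, the number of element inspections in Step 4.

The following assumption is in force through Section 4.

**Assumption A.** The sequences $(w_i)$ and $(b_i)$ are i.i.d. and independent of each other. The weights lie in $[w_-,w_+]\subset(0,\infty)$ and have essential supremum $w_+$. The variable $b_1$ is integrable and has a continuous distribution. On some half-line $[y_*,\infty)$, the function $R(y)=-\log\mathbb P(b_1>y)$ is $C^3$, and $h=R'$ is positive and satisfies
$$
h(y)\sim c_0y^\beta,\qquad h'(y)=O(y^{\beta-1}),\qquad h''(y)=O(y^{\beta-2})
$$
for some $c_0,\beta>0$.

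Gaussian variables and their absolute values satisfy this with $\beta=1$. Weibull variables of shape $\alpha>1$ satisfy it with $\beta=\alpha-1$. Define
$$
R(y_n)=\log n,\qquad d=D/w_+,\qquad \lambda_n=d\,h(y_n),\qquad \xi=w_+/w_-.
$$
For fixed $D$ we have $\lambda_n\asymp(\log n)^{\beta/(1+\beta)}$. Almost sure statements refer to the prefixes of one infinite input sequence.

We use the inequalities of Doob and Burkholder and two further standard facts [11].

- *Lévy's lemma.* Up to a null set, adapted events occur infinitely often exactly when their conditional probabilities given the past have infinite sum.
- *Martingale central limit theorem.* Suppose that the conditional variances of the first $J$ increments of a martingale $M$ sum to $(1+o_P(1))v_J^2$, where $v_J\to\infty$ is deterministic, and that their fourth moments sum to $o(v_J^4)$. Then $M_J/v_J\Rightarrow N(0,1)$.

### The free run

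Start from a singleton with weight $W_1$ and threshold $\tau_1$, and scan fresh data while ignoring resets. We call this a *free run*. Let $\omega_k$ and $E_k$, $k\ge2$, be independent, with $\omega_k$ distributed as $w_1$ and $E_k\sim\mathrm{Exp}(1)$. The $k$th element of the run can be represented as having weight $\omega_k$ and value
$$
B_k=R^{-1}\bigl(R(\tau_{k-1})+E_k\bigr),
$$
where $R^{-1}$ is the generalized inverse. With $Z_k=B_k-\tau_{k-1}$, the updates are
$$
W_k=W_{k-1}+\omega_k,\qquad \tau_k=\tau_{k-1}+\frac{\omega_k}{W_k}Z_k.
$$

Let $G_k$ be the number of indices read after the $k$th element, up to and including the next admitted one. Given the run, the $G_k$ are independent geometric variables with means $e^{R(\tau_k)}$. Put $T(k)=G_1+\dots+G_k$.

Let $K$ be the least $k$ such that element $k+1$ passes (1). A *cycle* of DTA, from one singleton to the next, is a free run stopped at this point. It stores $K$ elements and lasts $T(K)$ indices.

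**Lemma 1.** *Suppose that $f(E_2)$ has mean $\mu_f$ and finite moments of all orders. Then every moment of*
$$
\sup_{k\ge k_0}\Bigl|\sum_{i=k_0+1}^k\frac{\omega_i}{W_i}f(E_i)-\mu_f\log\frac k{k_0}\Bigr|
$$
*is bounded uniformly in $k_0\ge1$ and in the state at step $k_0$.*

*Proof.* We have $0\le\log(W_i/W_{i-1})-\omega_i/W_i\le\xi^2/(i-1)^2$. Hence $\sum_{i=k_0+1}^k\omega_i/W_i=\log(k/k_0)+O(1)$ deterministically. Given the weights, the centered sum is a martingale with coefficients at most $\xi/i$. Since $\sum i^{-2}<\infty$, the inequalities of Burkholder and Minkowski bound all moments of its supremum. ∎

**Lemma 2.** *There is a random variable $\Gamma\ge1$ such that*
$$
\Gamma^{-1}k\,e^{R(\tau_{\lceil k/2\rceil})}\le T(k)\le\Gamma k\,e^{R(\tau_k)}\qquad(k\ge1),
$$
*and $\mathbb P(\Gamma>u)=O(1/u)$ uniformly in the initial state.*

*Proof.* Condition on the run, and put $\pi_i=e^{-R(\tau_i)}$ and $g_i=\pi_iG_i$. For $s>-1$,
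$$
\mathbb E e^{-sg_i}=\frac{\pi_i}{e^{s\pi_i}-1+\pi_i}\le\frac1{1+s}.
$$
Markov's inequality with $s=-1/2$ and with $s=u$ gives
$$
\mathbb P\Bigl(\sum_{i\le k}g_i>uk\Bigr)\le(2e^{-u/2})^k,\qquad
\mathbb P\Bigl(\sum_{i=\lceil k/2\rceil}^kg_i<\frac ku\Bigr)\le\Bigl(\frac{e^2}u\Bigr)^{\lfloor k/2\rfloor+1}.
$$
Sum over $k$ and use the monotonicity of $\tau_k$. ∎

**Lemma 3.**

(a) *From any initial state, $R(\tau_k)\sim\log k$ almost surely.*

(b) *Let the initial state depend on $n$, with $\tau_1\ge-O_P(y_n)$ and $R(\tau_1)=(v+o_P(1))\log n$ for some $v\ge0$. Then, for every fixed $M$,*
$$
\max_{k\le n^M}|R(\tau_k)-v\log n-\log k|=o_P(\log n).
$$

*Proof.* Fix $\varepsilon\in(0,1)$. Choose $H$ so that $f(E)=(1-\varepsilon/2)E\,\mathbf 1\{E\le H\}$ has mean at least $1-\varepsilon$. For $s\in[0,1]$,
$$
R(y+sz)-R(y)=s\int_0^zh(y+su)\,du.
$$
Write $E=R(y+z)-R(y)$. For $y$ above some level $y_\varepsilon$, the integral lies between $f(E)$ and $(1+\varepsilon)E$. The upper bound holds because $h$ is asymptotic to an increasing function. The lower bound holds because $E\le H$ forces $z\le1$.

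Let $\sigma$ be the first $k$ with $\tau_k\ge y_\varepsilon$. Lemma 1 gives
$$
\bigl|R(\tau_k)-R(\tau_\sigma)-\log(k/\sigma)\bigr|\le\varepsilon\log(k/\sigma)+X\qquad(k\ge\sigma), \tag{3}
$$
where $\mathbb EX$ is bounded uniformly in the initial state.

Before $\sigma$, each admitted value exceeds $y_\varepsilon+1$ with conditional probability at least $\pi_0=e^{-R(y_\varepsilon+1)}$. If this happens at step $k$, the positive part of $y_\varepsilon+1-\tau$ is multiplied by at most $1-1/(\xi k)$. Therefore
$$
\mathbb P(\sigma>k\mid\tau_1)\le(y_\varepsilon+1-\tau_1)_+\prod_{i=2}^k\Bigl(1-\frac{\pi_0}{\xi i}\Bigr)\le C(y_\varepsilon+1-\tau_1)_+\,k^{-\pi_0/\xi}.
$$
Thus $\sigma<\infty$, and (a) follows from (3) by letting $\varepsilon\downarrow0$.

In case (b), the same bound gives $\log\sigma=o_P(\log n)$. For $k\le\sigma$,
$$
0\le R(\tau_k)-R(\tau_1)\le R(y_\varepsilon)+\max_{2\le i\le\sigma}E_i=o_P(\log n).
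$$
Together with (3), this proves (b). ∎

Let $\mathcal F_k$ be generated by the first $k$ elements of the run. Let $p_k$ be the conditional probability, given $\mathcal F_k$, that element $k+1$ passes (1). Put $Q_k=-\sum_{i\le k}\log(1-p_i)$.

**Lemma 4.** *Almost surely $K<\infty$. If $U$ is an independent uniform variable on $(0,1)$, then*
$$
V=Q_{K-1}-\log(1-Up_K)
$$
*has law $\mathrm{Exp}(1)$ and satisfies $Q_{K-1}\le V\le Q_K$.*

*Proof.* By Lemma 3(a),
$$
p_k\ge\exp\bigl(R(\tau_k)-R(\tau_k+2D/w_-)\bigr)=k^{-o(1)}.
$$
Hence $\sum p_k=\infty$, and Lévy's lemma gives $K<\infty$.

Fix $v>0$ and let $\nu=\min\{k:Q_k>v\}$. The process $\mathbf 1\{K\ge k\}e^{Q_{k-1}}$, stopped at $\nu$, is a bounded martingale of mean one. The definition of $V$ gives
$$
\mathbb P(V>v\mid\mathcal F_\nu)=\mathbf 1\{K\ge\nu\}\,e^{Q_{\nu-1}-v}.
$$
Taking expectations yields $\mathbb P(V>v)=e^{-v}$. ∎

## 3 The Removal Step and the No-Reset Variant

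The next lemma combines the contraction inequality of [1, Section 4.3] with a product potential of the kind Radzik [12] used for Newton's method.

**Lemma 5.** *For fixed $D$, both algorithms almost surely satisfy $m_n\le I_n=O(m_n\log n)$.*

*Proof.* Let $\tau^{(s)}$ and $W^{(s)}$ be the threshold and weight at the start of pass $s$. Put $\Delta_s=\tau^{(s+1)}-\tau^{(s)}$. An element deleted in pass $s\ge2$ survived pass $s-1$, so its value lies in $(\tau^{(s-1)},\tau^{(s+1)}]$. Summing over the deleted elements,
$$
W^{(s+1)}\Delta_s=\sum w_i(\tau^{(s)}-b_i)\le(W^{(s)}-W^{(s+1)})\Delta_{s-1}.
$$
It follows that $(W^{(s+1)})^2\Delta_s\le\frac14(W^{(s)})^2\Delta_{s-1}$, and hence $\Delta_s\le4^{1-s}(n\xi)^2\Delta_1$.

By (2) or Lemma 3, $\tau^{(1)}\to\infty$. Also $\Delta_1\le\max_{i\le n}b_i\le n$ eventually. The density of $b_1$ is bounded on $[y_*,\infty)$. By the Borel–Cantelli lemma, any two of the first $n$ values that lie in this half-line eventually differ by at least $n^{-4}$.

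If passes $s\ge2$ and $s+1$ both delete an element, we therefore have $n^{-4}\le\Delta_{s-1}+\Delta_s+\Delta_{s+1}$. This forces $s=O(\log n)$. ∎

**Theorem 1.** *For NDTA with fixed $D$, each of $A_n$, $m_n$ and $I_n$ is $n^{1/2+o(1)}$ almost surely.*

*Proof.* Lemmas 2 and 3 give $T(k)=k^{2+o(1)}$. Now use $T(A_n-1)\le n-1<T(A_n)$, the identity $m_n=A_n$, and Lemma 5. ∎

## 4 Analysis of the Reset Mechanism

### 4.1 A Single Cycle

We first show that a cycle starting at a high threshold raises it by almost exactly $d$. Put $\eta=\min\{\beta,1\}/4$.

**Theorem 2.** *Fix $D$. Consider a cycle with initial threshold $t$, and let $t'$ be the threshold just after the reset that ends it. As $t\to\infty$, outside an event of probability $O(t^{-2})$,*
$$
t'=t+d+o(1),\qquad \log K=(d+o(1))h(t), \tag{4}
$$
*and, for $1\le k\le K$,*
$$
R(\tau_k)=R(t)+\log k+O(t^\eta),\qquad \log T(k)=R(t)+2\log k+O(t^\eta). \tag{5}
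$$

*For unit weights, there is also a random variable $L$ with $\mathbb EL=0$, $\mathbb EL^4=O(1)$ and $\mathbb EL^2\to\pi^2/3$ such that, outside the exceptional event, $L=O(t^\eta)$ and*
$$
R(t')-R(t)=R(t'+D)-R(t')+L+O(t^{\eta-1}). \tag{6}
$$
*All error bounds are deterministic and uniform in the initial weight.*

*Proof.* Define
$$
Y_k=\sum_{i=2}^k\frac{\omega_i}{W_i}E_i-\log k,\qquad
E'=R(B_{K+1})-R\Bigl(\tau_K+\frac D{\omega_{K+1}}+\frac{\theta D}{W_K}\Bigr).
$$
By memorylessness, $E'$ has law $\mathrm{Exp}(1)$ given $K$, the first $K$ elements, $\omega_{K+1}$ and $U$.

By Lemmas 1, 2 and 4, we may discard an event of probability $O(t^{-2})$ and assume that:

- the suprema in Lemma 1, with $k_0=1$ and $f(E)=E$ or $E^2$, are at most $t^\eta$;
- $\Gamma\le t^2$, $\ t^{-2}\le V\le2\log t$, and $E'\le2\log t$.

*Growth of the threshold.* For $2\le k\le K$, test (1) fails, so $Z_k\le2D/w_-$. For $y\ge t$ and bounded $z\ge0$, we have $h(y+z)=h(y)(1+O(z/t))$. Thus $E_k=h(\tau_{k-1})Z_k(1+O(Z_k/t))$ and $Z_k=O(E_kt^{-\beta})$. Consequently,
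$$
R(\tau_k)-R(\tau_{k-1})=\frac{\omega_k}{W_k}\bigl(E_k+O(E_k^2t^{-1-\beta})\bigr).
$$
Set $k_-=\lceil e^{dh(t)/2}\rceil$ and $k_+=\lceil e^{2dh(t)}\rceil$. Since $\log k_+=O(t^\beta)$, summation gives
$$
R(\tau_k)-R(t)=\log k+Y_k+O(1/t)\qquad(k\le\min\{K,k_+\}). \tag{7}
$$
In particular, $\tau_k\le t+3d$ in this range.

*Size of the cycle.* Put
$$
\Lambda(y)=-\log\mathbb E\exp\bigl(R(y)-R(y+D/w_1)\bigr).
$$
The bound $w_1\le w_+$, and restriction of the expectation to weights near $w_+$, show that $\Lambda(y)\sim dh(y)$. The derivative $\Lambda'(y)$ is a weighted mean of $h(y+D/w_1)-h(y)$. Hence
$$
|\Lambda'(y)|\le Ch(y)/t\qquad(y\ge t). \tag{8}
$$
For $i\le k\le\min\{K,k_+\}$, test (1) and estimates (7) and (8) give
$$
e^{-\Lambda(\tau_i)-Ch(t)/i}\le p_i\le e^{-\Lambda(\tau_i)},\qquad
|\Lambda(\tau_i)-\Lambda(\tau_k)|\le\frac Ct\Bigl(\log\frac ki+3t^\eta\Bigr).
$$

Suppose also that $k\ge k_-$. Comparison with an integral gives $\sum_{i\le k}(k/i)^{\pm C/t}=k(1+O(1/t))$. For a lower bound on $\sum p_i$, omit the terms with $i<k/t$; the remaining terms have $h(t)/i=O(1/t)$. Since all these $p_i$ are $O(1/t)$, we conclude that
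$$
Q_{k-1}\ \text{ and }\ Q_k\quad\text{both equal}\quad ke^{-\Lambda(\tau_k)}\bigl(1+O(t^{\eta-1})\bigr). \tag{9}
$$

If $K<k_-$, then $V\le Q_K\le e^{-(d/2+o(1))h(t)}<t^{-2}$. If $K\ge k_+$, then (9) gives $V\ge Q_{k_+-1}>2\log t$. Both cases have been excluded. Thus (9) applies at $k=K$, and
$$
\log K=\Lambda(\tau_K)+\log V+O(t^{\eta-1}). \tag{10}
$$
Now (5) follows from (7) and Lemma 2.

*The reset.* We have
$$
t'=B_{K+1}-D/\omega_{K+1}=\tau_K+\theta D/W_K+Z', \tag{11}
$$
where $Z'\ge0$ is the excess in (1). The definition of $E'$ gives $Z'=E'(1+O(1/t))/h(t)$. Since $K\ge k_-$, it follows that
$$
R(t')-R(\tau_K)=E'+O(t^{-1}\log t).
$$
By (8), $\Lambda(t')-\Lambda(\tau_K)=O(t^{-1}\log t)$. Combining these estimates with (7) and (10) yields
$$
R(t')-R(t)=\Lambda(t')+Y_K+\log V+E'+O(t^{\eta-1}). \tag{12}
$$
Equations (10) and (12) prove (4).

*Unit weights.* Here $\Lambda(y)=R(y+D)-R(y)$. With $\gamma$ denoting Euler's constant, $Y_k$ converges along the free run to
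$$
Y=\gamma-1+\sum_{i\ge2}\frac{E_i-1}i.
$$
By Doob's inequality, $\sup_{k\ge k_-}|Y_k-Y|\le1/t$ except with probability $O(t^2/k_-)$. Discard this event as well and put
$$
L=Y+\log V+E'.
$$
Then (6) follows from (12), and $L=O(t^\eta)$.

On the whole probability space, the three summands of $L$ have laws that do not depend on $t$. Their means are $\gamma-1$, $-\gamma$ and $1$. Thus $\mathbb EL=0$ and $\mathbb EL^4=O(1)$.

Given $\mathcal F_{k_-}$ and $K\ge k_-$, the variables $V-Q_{k_--1}$ and $E'$ are independent with law $\mathrm{Exp}(1)$. This follows by applying Lemma 4 from step $k_-$. Moreover, $\mathbb P(K\ge k_-)\to1$, while $Q_{k_--1}$ and $Y-Y_{k_-}$ tend to zero in probability. The three summands are therefore asymptotically independent. The fourth-moment bound now gives
$$
\mathbb EL^2\to\Bigl(\frac{\pi^2}6-1\Bigr)+\frac{\pi^2}6+1=\frac{\pi^2}3. \qquad ∎
$$

### 4.2 Separation from NDTA and Oscillation of the Active Set

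Let $N_j$ be the index at which the $j$th reset occurs, and let $t_j$ be the threshold just after it. Set $N_0=1$ and $t_0=\rho_1$. Define the *phase*
$$
\varphi_n=\frac{y_n-t_{r_n}}d-1.
$$

**Theorem 3.** *For DTA with fixed $D$, the following hold almost surely.*

(a) *$r_n\sim y_n/d$ and $\log A_n\sim\lambda_n$. In particular, $A_n$, $m_n$ and $I_n$ are $n^{o(1)}$.*

(b) *The set of limit points of $\varphi_n$ is $[0,1]$.*

(c) *For every $\varepsilon>0$, along the indices with $\varphi_n\ge\varepsilon$,*
$$
\log m_n\sim\log I_n\sim\frac{1+\varphi_n}2\,\lambda_n.
$$

*Proof.* Every cycle ends by Lemma 4, and $t_j\to\infty$ by (2). Fix a large $t_*$. Call cycle $j$ *good* if $t_j\ge t_*$ and the exceptional event of Theorem 2 does not occur.

The conditional probability that cycle $j$ is bad tends to zero. By the strong law for bounded martingale differences, good cycles have density one. Each raises the threshold by at least $d/2$, so $\liminf t_j/j>0$. The conditional failure probabilities $O(t_j^{-2})$ are therefore summable. By Lévy's lemma, all but finitely many cycles are good. In particular, $t_{j+1}-t_j\to d$.

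Equations (4) and (5) give
$$
\log(N_{j+1}-N_j)=R(t_j)+(2d+o(1))h(t_j)=R\bigl(t_{j+1}+d+o(1)\bigr).
$$
The ratios of consecutive cycle durations tend to infinity, so $N_{j+1}\sim N_{j+1}-N_j$. Hence
$$
y_{N_j}=t_j+d+o(1). \tag{13}
$$
As $n$ runs from $N_j$ to $N_{j+1}-1$, the phase increases from $o(1)$ to $1+o(1)$ in steps tending to zero. This proves (b) and $r_n\sim y_n/d$.

Write $j=r_n$, and let $K_i$ be the size of cycle $i$. Then
$$
K_{j-1}\le A_n\le K_0+\dots+K_j.
$$
Since $dh(t_j)\sim\lambda_n$ and $\log j=o(\lambda_n)$, (4) gives $\log A_n\sim\lambda_n$. The inequality $m_n\le A_n$ and Lemma 5 complete (a).

Suppose now that $\varphi_n\ge\varepsilon$. By (13), $n/N_j\to\infty$. The size $k$ of $\mathcal S$ after Step 2 satisfies $T(k-1)\le n-N_j<T(k)$, where $T$ refers to cycle $j$. Also,
$$
\log n-R(t_j)=(1+\varphi_n+o(1))\lambda_n.
$$
Thus (5) yields
$$
\log k=\Bigl(\frac{1+\varphi_n}2+o(1)\Bigr)\lambda_n,\qquad ne^{-R(\tau_k)}=ke^{o(\lambda_n)}. \tag{14}
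$$

Step 3 adds only indices with $b_i>\tau_k$. A binomial variable exceeds $u$ with probability at most $2^{-u}$ whenever $u$ is at least six times its mean. By the Borel–Cantelli lemma, for all large $n$ and all integers $0\le\ell\le\log n$,
$$
\#\{i\le n:R(b_i)\ge\ell\}\le6ne^{-\ell}+3\log n.
$$
Taking $\ell=\lfloor R(\tau_k)\rfloor$ and using (14), we obtain $k\le m_n\le ke^{o(\lambda_n)}$. Lemma 5 completes (c). ∎

Every number in $[1/2,1]$ is therefore a limit point of $\log m_n/\lambda_n$. On the logarithmic scale, the active set climbs from the square root of the storage to the full storage, and then falls back.

### 4.3 Fluctuations of the Reset Count

For unit weights, (6) has summable errors in the coordinate
$$
\Phi(y)=y/D-\log h(y).
$$
This allows a much more precise count.

**Theorem 4.** *Let all weights equal one, and fix $D$.*

(a) *If $\beta>1/2$, there is a finite random variable $\Theta$ such that, almost surely,*
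$$
r_n+\varphi_n=\Phi(y_n)-\Theta+o(1).
$$

(b) *If $0<\beta\le1/2$, then*
$$
\frac{r_n-\Phi(y_n)}{s_n}\Rightarrow N(0,1),\qquad\text{where}\quad s_n^2=\frac{\pi^2}{3D^3}\int_{y_*}^{y_n}\frac{dy}{h(y)^2}\to\infty.
$$

*Proof.* Consider a good cycle and put $\Delta=t'-t$. Expanding both sides of (6) at $t'$ gives
$$
h(t')(\Delta-D)=\tfrac12h'(t')(\Delta^2+D^2)+L+O(t^{\beta-2}+t^{\eta-1}).
$$
In particular, $\Delta-D=O(t^{-1}+t^{\eta-\beta})$. Put $e(t)=t^{-2}+t^{\eta-1-\beta}$. Substituting back, we obtain
$$
\frac\Delta D=1+D\frac{h'(t')}{h(t')}+\frac L{Dh(t)}+O(e(t)).
$$
Since $(\log h)''(y)=O(y^{-2})$, we also have
$$
\log h(t')-\log h(t)=D\frac{h'(t')}{h(t')}+O(e(t)).
$$
Hence, almost surely for all large $j$,
$$
\Phi(t_{j+1})-\Phi(t_j)=1+\frac{L_j}{Dh(t_j)}+O(e(t_j)), \tag{15}
$$
where $L_j$ is the variable $L$ of cycle $j$. The errors are summable, because $t_j\sim jD$ and $\eta<\beta$.

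Define
$$
M_J=\sum_{1\le j<J}\mathbf 1\bigl\{t_j\ge\max(t_*,jD/2)\bigr\}\,\frac{L_j}{Dh(t_j)}.
$$
This is a martingale for the filtration that reveals one cycle at a time, together with its auxiliary variables. The coefficient of $L_j$ is predictable and is $O(j^{-\beta})$ deterministically. The indicators eventually equal one.

Sum (15) and use $\Phi(y_n)-\Phi(t_{r_n})=1+\varphi_n+o(1)$. For a finite random variable $\Theta_0$, this gives
$$
\Phi(y_n)=r_n+\varphi_n+M_{r_n}+\Theta_0+o(1)\quad\text{almost surely}. \tag{16}
$$
If $\beta>1/2$, then $M_J$ is bounded in $L^2$ and converges almost surely. This proves (a).

Let $\beta\le1/2$ and $J=\lfloor y_n/D\rfloor$. By Theorem 2 and $t_j\sim jD$, the conditional variances of the increments of $M_J$ sum to $(1+o(1))s_n^2$ almost surely. Their fourth moments sum to $O(\sum_{j\le J}j^{-4\beta})=o(s_n^4)$. Thus $M_J/s_n\Rightarrow N(0,1)$.

For $0<\varepsilon<1/2$, Doob's inequality gives
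$$
\mathbb E\max_{|j-J|\le\varepsilon J}(M_j-M_J)^2=O(\varepsilon J^{1-2\beta})=O(\varepsilon s_n^2).
$$
Since $r_n/J\to1$, we may replace $M_J$ by $M_{r_n}$. Now (16) proves (b). ∎

**Corollary 1.** *Let the $b_i$ be standard Gaussian, let all weights equal one, and fix $D$. There is a finite random variable $\Theta'$ such that, with*
$$
u_n=\frac{\sqrt{2\log n}}D-\frac12\log\log n-\Theta',
$$
*almost surely*
$$
r_n=u_n+O(1),\qquad A_n=\exp\bigl((D+o(1))\sqrt{2\log n}\bigr).
$$
*Moreover, for every $\varepsilon>0$ and all large $n$ with fractional part $\{u_n\}\in[\varepsilon,1-\varepsilon]$,*
$$
r_n=\lfloor u_n\rfloor,\qquad m_n=\exp\Bigl(\Bigl(\frac{1+\{u_n\}}2+o(1)\Bigr)D\sqrt{2\log n}\Bigr).
$$

*Proof.* Here $h(y)\sim y$ and $y_n=\sqrt{2\log n}+o(1)$. With $\Theta'=\Theta+\frac12\log2$, Theorem 4(a) gives $u_n-r_n=\varphi_n+o(1)$. Apply Theorem 3. ∎

### 4.4 When Reset Becomes Inactive

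We now let the radius grow with $n$. Put $\alpha=1+\beta$ and $a_0=0$. Let $a_{j+1}$ be the positive root $z$ of
$$
2z^\alpha=a_j^\alpha+(z+1)^\alpha. \tag{17}
$$
Division by $z^\alpha$ shows that the root is unique and exceeds $a_j$. The recursion has no finite fixed point, so $a_j\to\infty$. Define $\delta_0=\infty$ and $\delta_j=1/(1+a_j)$ for $j\ge1$. In particular,
$$
\delta_1=1-2^{-1/\alpha}.
$$

**Theorem 5.** *Let $\theta=1$, and let $D=D_n$ be deterministic with $D_n/(w_+y_n)\to\delta\in(0,\infty)$. If $\delta_{j+1}<\delta<\delta_j$, then $\mathbb P(r_n=j)\to1$.*

*Proof.* Run the scan on the infinite sequence with radius $D_n$. We prove by induction that, in probability,
$$
\frac{R(t_j)}{\log n}\to(\delta a_j)^\alpha\quad(j\ge0),\qquad
\frac{\log N_j}{\log n}\to\bigl(\delta(1+a_j)\bigr)^\alpha\quad(j\ge1). \tag{18}
$$
The theorem then follows from $r_n=\#\{j\ge1:N_j\le n\}$. We use throughout that $R(uy_n)/\log n\to\max\{u,0\}^\alpha$ locally uniformly in $u$.

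For $j=0$, we have $t_0\ge-O_P(y_n)$ and $R(t_0)\le R(b_1)=O_P(1)$.

Assume (18) for $j$, and put $v=(\delta a_j)^\alpha$. Consider the free run of cycle $j$ and write $k=n^s$. By Lemma 3(b), uniformly for bounded $s\ge0$,
$$
R(\tau_k)=(v+s+o_P(1))\log n.
$$

The weighted mean $\bar b_k=\tau_k+D/W_k$ satisfies $\inf_k\bar b_k\ge-O_P(1)$. For $j\ge1$, this holds because $t_j\to\infty$ in probability. For $j=0$, it follows from $B_i\ge R^{-1}(E_i)$ and the strong law, since the $R^{-1}(E_i)$ are i.i.d. copies of $b_1$. As also $\bar b_k\ge\tau_k$, we get
$$
\bar b_k\ge\bigl((v+s)^{1/\alpha}-o_P(1)\bigr)y_n.
$$

For $\theta=1$, we have $p_k=\mathbb E_\omega\exp(R(\tau_k)-R(\bar b_k+D/\omega))$, where the expectation is over a fresh weight. Hence
$$
kp_k\le n^{\psi(s)+o_P(1)},\qquad \psi(s)=v+2s-\bigl((v+s)^{1/\alpha}+\delta\bigr)^\alpha.
$$
When $s$ is bounded away from zero, $D/W_k\to0$. Restricting $\omega$ to values near $w_+$ then gives the matching lower bound.

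Substitute $v+s=(\delta z)^\alpha$ and compare with (17). The function $\psi$ is negative on $[0,s_*)$ and positive on $(s_*,\infty)$, where $s_*=(\delta a_{j+1})^\alpha-v$. For small $\varepsilon>0$, it follows that
$$
Q_{\lfloor n^{s_*-\varepsilon}\rfloor}\to0,\qquad Q_{\lfloor n^{s_*+\varepsilon}\rfloor}\to\infty
$$
in probability. Lemmas 4 and 2 now give
$$
K=n^{s_*+o_P(1)},\qquad T(K)=n^{v+2s_*+o_P(1)}.
$$

Since $v+2s_*=(\delta(1+a_{j+1}))^\alpha$ and $N_{j+1}=N_j+T(K)$, the second limit in (18) holds for $j+1$. Finally, $E'\sim\mathrm{Exp}(1)$ and $h(y)\to\infty$, so (11) gives $t_{j+1}=\tau_K+o_P(1)$. This proves the first limit. ∎

**Remark 1.** For standard Gaussian data and unit weights, the first critical values are $\delta_1\approx0.293$, $\delta_2\approx0.208$ and $\delta_3\approx0.165$. Condat's algorithm therefore stops resetting at the sharp radius
$$
D\sim(\sqrt2-1)\sqrt{\log n}.
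$$
On these data, the deterministic criterion of [1, Section 4.1] requires $D>2(b_{\max}-b_{\min})\sim4\sqrt{2\log n}$.

## 5 Comparison with Numerical Experiments

For exponential weights and bounds, [1, Section 4.4] reports mean reset counts of $1.2$, $1.2$, $1.3$, $1.2$, $1.2$ and $1.2$ as $n$ ranges from $5\times10^4$ to $10^7$. These instances lie outside Assumption A. Their resets come from the first few weights, and the choice of test matters.

**Theorem 6.** *Let all $w_i$ and $b_i$ be independent with law $\mathrm{Exp}(1)$. Let $D=\zeta\sum_iw_ib_i$, where $\zeta\in(0,1)$ is independent of the data and has a bounded density. If $\theta=1$, then $\mathbb Er_n\to0$. If $\theta=0$, then $\mathbb Er_n\to\mu$, where $\mu=1.204\ldots$ does not depend on the law of $\zeta$.*

*Proof.* By (2), every reset occurs at a record of the sequence $(\rho_i)$. This sequence is exchangeable and almost surely has no ties, so $\mathbb Er_n^2=O(\log^2n)$.

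Put $\ell=3\log n$. With probability $1-O(n^{-1/2})$, we have $D\ge\sqrt n$ and $w_i,b_i\le\ell$ for all $i\le n$. Call this event $\mathcal G$, and take $n$ large.

For $\theta=1$, a reset requires $b_i\ge\bar b+D/w_i$, which is impossible on $\mathcal G$. The Cauchy–Schwarz inequality gives $\mathbb Er_n\to0$.

For $\theta=0$, define an increasing chain by $X_1=w_1$ and
$$
X_{i+1}=\begin{cases}w_{i+1},&w_{i+1}>X_i,\\ X_i+w_{i+1},&w_{i+1}\le X_i.\end{cases}
$$
Let $r_\infty$ count the transitions of the first kind. From every state, the chain increases by at least one with probability at least $e^{-3}$. Hence $\mathbb Ee^{-sX_i}$ decays geometrically in $i$ for each $s>0$. Put
$$
F(s)=\sum_{i\ge1}\mathbb Ee^{-sX_i},\qquad \mu=\mathbb Er_\infty=F(1).
$$

The reset test is
$$
b_i-\bar b\ge\frac{D(W-w_i)}{w_iW}.
$$
On $\mathcal G$, no reset occurs once $W>2\ell$. While $W\le2\ell$, every index is admitted, and the test agrees with the condition $w_i>W$ unless $|w_i-W|\le2\ell^3/\sqrt n$.

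The chain exceeds $2\ell$ within $O(\log n)$ steps with probability $1-O(1/n)$. Its probability of a transition of the first kind after index $n$ is exponentially small. Therefore
$$
\mathbb P(r_n\ne r_\infty)=O(n^{-1/2}\log^4n).
$$
The second-moment bound on $r_n$ and the integrability of $r_\infty$ give $\mathbb Er_n\to\mu$.

To evaluate $\mu$, observe that
$$
\mathbb E[e^{-sX_{i+1}}\mid X_i=u]=\frac{e^{-(s+1)u}+e^{-su}-e^{-(2s+1)u}}{s+1}.
$$
Summing over $i$ yields
$$
sF(s)=1+F(s+1)-F(2s+1). \tag{19}
$$
Since $F$ is positive and decreasing, $1/s\le F(s)\le1/(s-1)$ for $s>1$. Applying (19) at $s=1,\dots,6$ gives
$$
720\mu=839+107F(7)+30F(9)+78F(11)+13F(13).
$$
Apply (19) once more to each of the four remaining values and insert the two-sided bounds. The result is $1.2041<\mu<1.2048$. ∎

**Remark 2.** The averages reported in [1] agree with the test $\theta=0$ analyzed in its text. Under the test $\theta=1$ in its pseudocode, they would tend to zero. Both tests give a correct algorithm.

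## 6 Conclusions and Future Work

For a fixed radius and Weibull-type tails, the reset has a large and regular effect on random data. It occurs at asymptotically equally spaced thresholds and reduces storage and removal work from $n^{1/2+o(1)}$ to $n^{o(1)}$. As the radius grows, Condat's resets disappear at explicit critical values. This is consistent with the small effect observed on allocation instances, whose radius has order $n$.

Both algorithms must read the whole input, so their total running time in the fixed-radius model remains $\Theta(n)$. The saving concerns storage and the work in Steps 3 and 4. Since the Gaussian reset count grows like $\sqrt{\log n}$, the asymptotic regime is approached slowly.

We have not determined the size of the active set immediately after a reset, or the limit laws at the critical radii. The second-order theory for nonconstant weights also remains open, and (12) provides a starting point for it.
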